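# TOTE: Optimal Data-Independent Robustness Guarantees for Ensemble Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A provably robust recommender system certifies that $r$ of a user's top-$N$ items survive any attack by $e$ fake users. In PORE, $r$ is computed from the clean rating-score matrix, and it can be $0$ when votes are nearly tied. We ask how large $r$ can be if it must hold for *every* matrix.

We consider deterministic ensembles that may overrule a vote only when the gap in vote share is at most $\gamma$. Suppose $\gamma<1/2$ is fixed, base recommender systems list up to $N$ items, and the catalog has between $N/\gamma$ and $2^N$ items. Then the answer for rules that use bagging vote shares is $(\gamma+o(1))N$. We propose TOTE, a polynomial-time voting rule that attains this value against $o(n/s)$ fake users, where $n$ is the number of users and $s$ the subsample size. No such rule does better against even one fake user.

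We also analyze arbitrary rules on disjoint shards of users. There the optimum is $N-(1-o(1))e$ for $1\ll e\le N/2$. It falls to $(\gamma+o(1))N$ by $e=O(N\sqrt{\log(1/\gamma)/\gamma})$, however many genuine users there are.

## 1 Introduction

A recommender system learns from rating scores that anyone can submit. An attacker can therefore register fake users and change the top-$N$ items shown to genuine ones. Jia, Liu, Hu, and Gong [1] proposed PORE to bound the effect of such *data poisoning attacks*. PORE trains base recommender systems on subsamples of the users and recommends the $N$ items with the most votes. It then computes a *certified intersection size* $r$, a lower bound on how many of these items survive an attack.

However, computing $r$ requires the clean rating-score matrix. A defender who may already have been attacked does not have this matrix. Moreover, $r$ depends on gaps between vote counts. If many items are nearly tied, one fake user can replace the whole list.

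Two families of methods avoid gap assumptions. One lengthens the list when there are ties [4, 5], possibly to the entire catalog. The other uses randomized rounding [6], whose guarantee is an expectation over a seed that the input must not depend on. Neither covers a list of fixed length under a whitebox attack.

**Our work:** We ask what certified intersection size can be promised *before seeing any data*. A constant list has $r=N$, so some accuracy must be required. We call a voting rule *$\gamma$-accurate* if it never omits an item whose vote share exceeds that of a recommended item by more than $\gamma$.

Suppose there are $m$ items and each base recommender system lists at most $N'$ of them. The answer is governed by

$$R=\max\left(\frac{N^2}{m},\ \frac{\gamma N^2}{N'}\right).$$

Our rule TOTE (Table-Of-Thresholds Ensemble) certifies $R$, up to lower-order terms, for every matrix and every base algorithm. We prove a matching upper bound. When $N'=N$ and the catalog is large, $R=\gamma N$: the fraction of the list that can be certified equals the vote gap that the defender is willing to ignore.

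A rule could also inspect individual base lists, or the whole matrix. We show that this helps only against a number of fake users that does not grow with the number of genuine users.

Our contributions are as follows:

- We design TOTE and prove a data-independent certified intersection size (Theorem 1).
- We prove that its leading term is optimal, already for one fake user (Theorem 2).
- We determine the optimum for general voting rules at both small and large attack budgets (Theorem 3), and extend the upper bound to algorithms that read the whole matrix (Theorem 4).

## 2 Background

### 2.1 Ensemble Recommender Systems

**Ballots and vote shares:** Fix a user $u$, and number the items that $u$ has not rated $1,\dots,m$. A *base algorithm* maps a submatrix of rating scores to a set of at most $N'$ items for $u$. We call this set a *ballot*. The *vote share* $p_i$ is the fraction of ballots that contain item $i$. Thus $p$ lies in

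$$\mathcal P=\Big\{p\in[0,1]^m:\ \sum_i p_i\le N'\Big\}.$$

**Bagging:** With $n$ users, there is one ballot for each set of $s$ users that contains $u$. The vote shares are PORE's item probabilities multiplied by $n/s$.

**Sharding:** Following [3], a hash of user identifiers splits the other users into $T$ shards. Each shard, together with $u$, produces one ballot.

**Voting rules:** A *profile* is a multiset of ballots. A *voting rule* $F$ maps a profile deterministically to a *list*, meaning a set of exactly $N$ items. The rule is *share-based* if it depends only on $p$, in which case we write $F(p)$. PORE's rule is share-based.

### 2.2 Data Poisoning Attacks

An attack adds at most $e$ rows to the matrix. Throughout, $e$ denotes this number and never Euler's constant.

Under sharding, an attack replaces at most $e$ ballots. Under bagging, the submatrices containing a fake user form a fraction at most $(s-1)e/(n+e-1)\le se/n$ of those containing $u$. The poisoned vote shares $p'$ therefore satisfy

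$$\|p-p'\|_\infty\le se/n\ \ \text{(bagging)},\qquad \|p-p'\|_\infty\le e/T\ \ \text{(sharding)}.\tag{1}$$

## 3 Problem Formulation

**Threat model:** We use the whitebox model of [1]. The attacker knows the matrix, the algorithms, and all random seeds. It chooses the identifiers and rating scores of the fake users.

**Definition 1 (Accuracy).** A rule is *$\gamma$-accurate* if $p_i\le p_j+\gamma$ whenever its list contains $j$ and omits $i$.

Such a rule returns PORE's list whenever the $N$th and $(N+1)$th largest shares differ by more than $\gamma$.

**Definition 2 (Uniform robustness).** A rule is *$(e,r)$-uniformly robust* if the clean and poisoned lists have at least $r$ common items for every base algorithm, every clean matrix, and every attack with at most $e$ fake users.

A base algorithm may be a lookup table indexed by the users in its submatrix. Under sharding, Definition 2 therefore says exactly that any two profiles of $T$ ballots that differ by at most $e$ replacements have lists with at least $r$ common items.

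**Parameters:** We assume $1\le N'\le N$, $m\ge2N$, and $0<\gamma<N'/(2N)$. We define

$$D=\min(m,\,N'/\gamma),\qquad R=N^2/D,\qquad d^*=\min(m,\,\lceil N'/\gamma\rceil-1).$$

Then $2N\le d^*\le D\le d^*+1$. We view $D$ as the effective catalog size, since at most $D$ items can have share above $\gamma$.

**PORE has no uniform guarantee:** Let $s\ge3$ and let $n$ be large. Take clean vote counts that differ pairwise by at most one. Let the ballots involving one fake user spread their votes evenly over $N$ items outside the clean list. Each of these items gains at least two votes, so they replace the entire list.

## 4 Our TOTE

### 4.1 Overview

We first turn $p$ into a fractional list $x\in[0,1]^m$ of total mass close to $N$, with at most about $D$ fractional entries. Two independent random roundings of $x$ have $\|x\|_2^2\gtrsim R$ common items in expectation.

We need this overlap for every pair of nearby inputs, including inputs chosen with knowledge of the randomness. TOTE fixes a table of rounding thresholds once. For each input, it identifies the rows that a nearby input might select. It then selects a row whose rounding overlaps all of theirs. The main step of the proof shows that a table of polynomial size contains such a row for every input.

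### 4.2 Our Voting Rule

Choose $0<\delta<1/4$ and set

$$L=\ln\Big(1+\frac{2D}{N}\Big),\quad \varepsilon=\frac{\delta^2\gamma}{8L},\quad Q=\lceil2D\rceil+1,\quad J=\lceil13D\log_2(3m)\rceil,$$

$$N_0=N-16\sqrt N,\qquad \mu=(1-4\delta)R-25\sqrt R,\qquad \sigma=\sqrt{2R\ln(256J)}.$$

We assume $\mu>0$, since the guarantee is otherwise empty. This gives $N\ge2R>1250$.

**Fractional lists:** Write $[z]=\min(1,\max(0,z))$. For $q\in\mathbb R^m$ and $\tau\in\mathbb R$, define

$$h(z)=\frac N{2D}\Big(\exp\big(L\,[z/(\delta\gamma)]\big)-1\Big),$$

$$y_i(q,\tau)=\max\Big\{h\big(q_i-(1-\delta)\gamma-\max(\tau,0)\big),\ [1-i-\tau]\Big\}.$$

The function $h$ rises from $0$ at $z=0$ to $1$ at $z=\delta\gamma$. The first term of $y_i$ thus selects items with high shares. The second term is active only for $\tau<0$. It fills unused places with the items $1,2,\dots$ in a fixed order.

The sum $\sum_iy_i(q,\tau)$ is continuous and nonincreasing in $\tau$, and runs from $m$ to $0$. Let $\tau(q)$ be the least $\tau$ at which it equals $N_0$. For $\ell=0,1,2$, let

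$$x^\ell(p)=\frac1Q\Big\lfloor Q\cdot y\big(p-\ell\varepsilon,\ \tau(p+\ell\varepsilon)\big)\Big\rfloor,$$

where shifts and floors act on each coordinate.

**The table:** Draw $J$ rows $\theta^1,\dots,\theta^J$, each with $m$ entries, all independent and uniform in $\{1/Q,2/Q,\dots,1\}$. The table is public and never changes. Define

$$C_t(x)=\{i:\theta^t_i\le x_i\},\qquad W_t(x)=\sum_{i\in C_t(x)}x_i.$$

Both are nondecreasing in $x$.

**Admissible rows:** Write $x^\ell=x^\ell(p)$. Row $t$ is *admissible at $p$* if:

- (A1) $|C_t(x^0)|\le N$;
- (A2) $W_t(x^2)\ge\mu-\sigma$;
- (A3) $|C_t(x^0)\cap C_{t'}(x^1)|\ge\mu-2\sigma$ for every row $t'$ with $W_{t'}(x^1)\ge\mu-\sigma$.

TOTE takes the first admissible row $t$. It recommends $C_t(x^0)$ and fills the remaining places with the highest-share items not yet chosen.

### 4.3 Deriving the Certified Intersection Size

**Theorem 1.** *With probability at least $1-(3m)^{-D}$ over the table, every $p\in\mathcal P$ has an admissible row. For any such table, TOTE's rule $F$ is $\gamma$-accurate, and all $p,p'\in\mathcal P$ with $\|p-p'\|_\infty\le\varepsilon$ satisfy*

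$$|F(p)\cap F(p')|\ \ge\ r:=(1-4\delta)R-\Big(25+3\sqrt{\ln(256J)}\Big)\sqrt R.$$

*Hence TOTE is $(e,r)$-uniformly robust under bagging when $e\le\varepsilon n/s$, and under sharding when $e\le\varepsilon T$.*

*Proof.* See Appendix A. ∎

If $\delta\to0$ and $R/\log(D\log m)\to\infty$, then $r=(1-o(1))R$.

**Overview of our upper bounds:** We average a rule's list over a family of neighboring inputs, which gives a continuous map. Brouwer's theorem then yields a family on which no item is recommended with probability above $N/d^*$. Any fixed list has expected overlap at most $N^2/d^*$ with the lists of that family. Under bagging, one fake user can reach the whole family from a single clean input.

**Theorem 2.** *Consider bagging with $3\le s\le n$, where $n$ is sufficiently large in terms of $m,N,N',\gamma$. If a $\gamma$-accurate share-based rule is $(1,r)$-uniformly robust, then $r\le N^2/d^*$. This holds even if all ballots must contain exactly $N'$ items.*

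*Proof.* See Appendix B. ∎

**General voting rules:** Under sharding, a fake user controls only one ballot. We now allow the rule to use the entire profile.

**Theorem 3.** *Consider sharding, where $T$ is sufficiently large in terms of $m,N,N',\gamma$. Let $r^*(e)$ be the largest $r$ for which some $\gamma$-accurate voting rule is $(e,r)$-uniformly robust.*

*(a) $r^*(e)\ge N-e$.*

*(b) If $N'=N$ and $1\le e\le N/2$, then $r^*(e)\le N-e+\sqrt{2e\ln e}+6$.*

*(c) If $d$ is an integer with $N\le d\le d^*$ and $e\ge\sqrt{2(d+1)N\ln(36d/N)}$, then $r^*(e)\le N^2/d$.*

*Proof.* See Appendix C. ∎

In part (c), the fixed-point argument alone would need on the order of $d$ fake users. We reduce this to roughly $\sqrt{dN}$ because a list carries much less information than a profile. Typical outputs have large preimages, and large subsets of a product space are close to each other.

**Algorithms that read the whole matrix:** Consider binary matrices in which each user other than $u$ likes at most $N'$ items. Let $p_i$ be the fraction of these users who like $i$. These are the bagging vote shares for $s=2$ when the base algorithm recommends what the other user likes.

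**Theorem 4.** *Suppose a deterministic recommender algorithm depends only on $u$'s row and the multiset of other rows. Suppose it is $\gamma$-accurate with respect to $p$ on these matrices. Then for every integer $N\le d\le d^*$, there are arbitrarily large matrices on which at most $d+1$ fake users leave at most $N^2/d$ of the recommended items.*

*Proof.* See Appendix D. ∎

### 4.4 Computing the Recommendations

Each value $\tau(q)$ is found by binary search over $O(m)$ breakpoints. Between breakpoints, $\sum_i y_i$ is affine either in $\tau$ or in an exponential of $\tau$. The vectors $x^\ell$ have at most $3D$ nonzero entries (Lemma 1). Counting arithmetic, $\exp$, and $\ln$ at unit cost, TOTE runs in time $O(m\log m+J^2D)$.

Bagging shares can be estimated by sampling submatrices. If the clean and poisoned estimates each have error at most $\varepsilon/4$ in every coordinate, the overlap bound of Theorem 1 holds for $e\le\varepsilon n/(2s)$.

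## 5 Evaluation

Our guarantees concern the worst matrix, so we evaluate them analytically and report no experiments.

**Parameter setting:** Let $N'=N\to\infty$, fix $\gamma<1/2$, and let $N/\gamma\le m\le2^N$. Take $n$ and $T$ sufficiently large. Table 1 lists the resulting optima, where $c$ is an absolute constant.

| Class of $\gamma$-accurate methods | Fake users | Best uniform $r$ | Theorems |
|---|---|---|---|
| Bagging, share-based rules | $1\le e=o(n/s)$ | $(\gamma+o(1))N$ | 1, 2 |
| Sharding, all rules | $1\ll e\le N/2$ | $N-(1-o(1))e$ | 3(a), 3(b) |
| Sharding, all rules | $cN\sqrt{\ln(1/\gamma)/\gamma}\le e=o(T)$ | $(\gamma+o(1))N$ | 1, 3(c) |
| Algorithms of Theorem 4 | $N/\gamma+1\le e=o(n)$ | $(\gamma+o(1))N$ | 1, 4 |

**Table 1: Optimal data-independent certified intersection sizes. PORE's rule gives $0$ in the first row.**

**Impact of $\gamma$:** Suppose $\gamma$ is small enough and $m$ large enough that $d^*>N^2$. Then one fake user can replace the whole list of any accurate share-based bagging rule. By Theorem 3(c) with $d=N^2+1$, $O(N^{3/2}\sqrt{\log N})$ fake users can do so for any accurate sharding rule.

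**PORE's default setting:** For $N=10$ and $N'=1$, the condition $d^*>N^2$ holds whenever $m\ge101$ and $\gamma<1/101$. At that accuracy and for large $n$, no share-based replacement for PORE's vote has a positive uniform certificate.

## 6 Related Work

**Provably robust ensembles:** Bagging [2] and sharding [3] give certified defenses for classifiers, and PORE [1] extends bagging to top-$N$ lists. Their certificates depend on observed vote gaps.

**Assumption-free stable selection:** The closest work is the inflated argmax of Soloff, Barber, and Willett [4] and the inflated top-$k$ of Liang et al. [5]. The latter guarantees $k$ common items for nearby score vectors without any gap assumption. It does so by enlarging its output, which contains all $m$ items at a complete tie. We fix the output size and optimize the overlap. Naor et al. [6] keep the size fixed and bound the *expected* change under shared randomness.

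**Multiwinner voting:** Bredereck et al. [7] and Faliszewski et al. [8] study how many committee members change after a small edit to one vote, for specific rules. The exchange argument in Theorem 3(a) is the usual one for score-based rules in that literature.

**Techniques:** Applying a fixed-point theorem to a smoothed discontinuous map goes back to Klee [9]. Adams and Frick [10] give a sharp Euclidean version, and Vander Woude et al. [11] give related limits on deterministic rounding. Intersection through random choice underlies probabilistic quorum systems [12], and fixing a short table of seeds follows Newman [13]. We also use systematic sampling [14] and the round-robin rounding of rotor-routers [15].

## 7 Discussion and Limitations

**Theoretical guarantees:** Theorem 1 is asymptotic in nature. With our constants it is empty unless $R$ exceeds a thousand, so it gives no defense for $N=10$. The upper bounds apply to every $N$.

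We have not optimized $\varepsilon$. Under sharding with $N'=N$, it cannot substantially exceed $\gamma$. Indeed, let slightly more than $\gamma T$ ballots name one list and let the others be empty. Replacing those ballots forces a disjoint list.

**Intermediate budgets:** We do not determine $r^*(e)$ for $e$ between $N/2$ and the threshold of Theorem 3(c) with $d=d^*$. Also, our rule for Theorem 3(a) needs a number of shards exponential in $N'$.

**Scope:** The base algorithms in Theorems 2 and 3 are lookup tables, so a particular base algorithm may admit better guarantees. We certify overlap with the clean list, rather than with test items. When all shares are below $\gamma$, accuracy permits a default list. TOTE uses this freedom to make $R$ independent of a large catalog.

## 8 Conclusion and Future Work

We determined, up to lower-order terms, how much of a top-$N$ list a share-based bagging ensemble can certify without seeing the data. The answer is $\max(N^2/m,\gamma N^2/N')$, and more general methods improve on it only for small attack budgets. Future work includes determining $r^*(e)$ at intermediate budgets and deciding whether $N-e$ is attainable with polynomially many shards.

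## A Proof of Theorem 1

**Lemma 1.** *Let $p,p'\in\mathcal P$ with $\|p-p'\|_\infty\le\varepsilon$.*

1. *$x^\ell(p')\ge x^{\ell+1}(p)$ for $\ell=0,1$. In particular, $x^0(p)\ge x^1(p)\ge x^2(p)$.*
2. *$x^0(p)$ has sum at most $N_0$ and at most $3D$ nonzero entries.*
3. *$\|x^2(p)\|_2^2\ge\mu$.*

*Proof.* (1) The vector $y(q,\tau)$ is nondecreasing in $q$ and nonincreasing in $\tau$. Hence $\tau(q)$ is nondecreasing in $q$. Now use $p'-\ell\varepsilon\ge p-(\ell+1)\varepsilon$ and $p'+\ell\varepsilon\le p+(\ell+1)\varepsilon$.

(2) The bound on the sum holds by definition. Call item $i$ *live* if $p_i>(1-2\delta)\gamma$. There are at most $K:=D/(1-2\delta)\le2D$ live items. Since $2\varepsilon\le\delta\gamma$, only live items have a nonzero $h$-term in $y(q,\tau)$ for any $q\le p+2\varepsilon$.

At $\tau=\tau(p)$, the terms $[1-i-\tau]$ sum to at most $N_0$, and at most one of them is fractional. So at most $N$ of them are nonzero. The support therefore has size at most $2D+N\le3D$.

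(3) Put $\tau=\tau(p+2\varepsilon)$, so that $y(p+2\varepsilon,\tau)$ has sum $N_0$. The logarithm of $h+N/(2D)$ is $L/(\delta\gamma)$-Lipschitz. Hence

$$h(z)-h(z-4\varepsilon)\le\frac{4\varepsilon L}{\delta\gamma}\Big(h(z)+\frac N{2D}\Big)=\frac\delta2\Big(h(z)+\frac N{2D}\Big).$$

Summing over the live items, replacing $p+2\varepsilon$ by $p-2\varepsilon$ loses mass at most $\frac\delta2(N_0+N)\le\delta N$. At most $K+1\le Q$ entries are fractional, so rounding down loses at most $1$ more. The sum of $x^2(p)$ is thus at least $(1-\delta-17/\sqrt N)N$, which is positive.

Suppose $x^2(p)$ has $b$ entries equal to $1$ and its fractional entries sum to $a$. We have $2a+b\le2N\le K+1$. By Cauchy–Schwarz,

$$\|x^2(p)\|_2^2\ge b+\frac{a^2}{K+1}\ge\frac{(a+b)^2}{K+1}.$$

Since $K+1\le(D+1)/(1-2\delta)$, this is at least

$$R(1-2\delta)\Big(1-\frac1D\Big)\Big(1-\delta-\frac{17}{\sqrt N}\Big)^2\ge R\Big(1-4\delta-\frac1D-\frac{34}{\sqrt N}\Big).$$

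Finally, $D\ge2N$ gives $R/D\le\sqrt R/2$ and $34R/\sqrt N\le24.1\sqrt R$. ∎

**Lemma 2.** *For a fixed $p$, the probability that no row is admissible is at most $2^{-J}$.*

*Proof.* We use the Chernoff bound [16]: a sum of independent $[0,1]$-valued variables with mean $a$ is below $a-\sigma$ with probability at most $\exp(-\sigma^2/(2a))$. By scaling the variables down, the same bound holds if the mean is at least $a$. For $0<a\le R$ it is at most $1/(256J)$, and for $a\le0$ the event is impossible.

*A single row.* The variable $|C_t(x^0)|$ has mean at most $N_0$ and variance at most $N$. By Chebyshev's inequality, (A1) fails with probability at most $1/256$. The variable $W_t(x^2)$ has mean $\|x^2\|_2^2\ge\mu$. So (A2) fails with probability at most $1/(256J)$.

*A pair of rows.* Say that $t'$ *blocks* $t$ if it witnesses a failure of (A3). No row blocks itself, because

$$|C_t(x^0)\cap C_t(x^1)|=|C_t(x^1)|\ge W_t(x^1).$$

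For $t'\ne t$, condition on a row $\theta^{t'}$ with $W_{t'}(x^1)\ge\mu-\sigma$. The intersection size in (A3) is then a sum of independent indicators with mean

$$\sum_{i\in C_{t'}(x^1)}x^0_i\ge W_{t'}(x^1)\ge\mu-\sigma.$$

Thus, whatever $\theta^{t'}$ is, it blocks $t$ with conditional probability at most $1/(256J)$.

*All rows.* Suppose no row is admissible. Join each blocked row to one of its blockers. Every subgraph of the resulting graph has at most as many edges as vertices, so it has a vertex of degree at most two. The graph is therefore 3-colorable. Its largest color class $S$ has at least $J/3$ rows. Each of them fails (A1), fails (A2), or is blocked by a row outside $S$.

Now fix a set $S$ of at least $J/3$ rows and condition on the rows outside it. These failure events are independent over $t\in S$, and each has probability at most $3/256<1/64$. A union bound over $S$ gives $2^J\cdot64^{-J/3}=2^{-J}$. ∎

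**Existence for all inputs:** Admissibility depends on $p$ only through the triple $(x^0,x^1,x^2)$. By Lemma 1, a triple is specified by at most $3D$ items and three multiples of $1/Q$ for each. Since $Q+1\le3m$, there are at most

$$\big(m(Q+1)^3\big)^{3D}\le(3m)^{12D}$$

triples. By Lemma 2, some triple lacks an admissible row with probability at most $(3m)^{12D}2^{-J}\le(3m)^{-D}$.

**Accuracy:** Let $\tau=\tau(p)$, and suppose the list contains $j$ and omits $i$. If $j$ was added in the filling step, then $p_j\ge p_i$. Otherwise $x^0_j>0$.

Since $i$ is omitted, $x^0_i<1$, and so $p_i<\gamma+\max(\tau,0)$. If $\tau\le0$, this gives $p_i<\gamma\le p_j+\gamma$. If $\tau>0$, then $x^0_j>0$ forces $p_j>(1-\delta)\gamma+\tau$, so $p_i<p_j+\delta\gamma$.

**Overlap:** Let $t$ and $t'$ be the rows selected at $p$ and $p'$. By Lemma 1(1) and (A2) at $p'$,

$$W_{t'}(x^1(p))\ge W_{t'}(x^2(p'))\ge\mu-\sigma.$$

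Thus (A3) at $p$ applies to $t'$. Lemma 1(1) also gives $C_{t'}(x^1(p))\subseteq C_{t'}(x^0(p'))\subseteq F(p')$. Therefore

$$|F(p)\cap F(p')|\ge|C_t(x^0(p))\cap C_{t'}(x^1(p))|\ge\mu-2\sigma\ge r.$$

The claims about fake users follow from Equation (1). ∎

## B Proof of Theorem 2

In Appendices B–D, fix $\gamma'$ with $\gamma<\gamma'<N'/d^*$. Then $\gamma'<1/2$. For $w\in[0,1]^d$, we set $w_i=0$ for $i>d$.

**Lemma 3.** *Let $N\le d\le m$, and let $f:[0,1]^d\to[0,1]^m$ be continuous with $\sum_if_i=N$. Suppose $f_i(w)\le f_j(w)$ whenever $w_i=0$ and $w_j=1$. Then some $w$ has $\max_if_i(w)\le N/d$.*

*Proof.* By Brouwer's theorem, the self-map of $[0,1]^d$ given by $w_i\mapsto[w_i+N/d-f_i(w)]$ has a fixed point $w$. Suppose $f_i(w)>N/d$ for some $i\le m$. Then $w_i=0$. Since $f$ sums to $N$, some $j\le d$ has $f_j(w)<N/d$, and so $w_j=1$. This contradicts $f_i(w)\le f_j(w)$. ∎

In each application, $f_i(w)$ is the probability that item $i$ is recommended on a random input whose shares satisfy $p_j-p_i>\gamma$ whenever $w_j=1$ and $w_i=0$. An accurate list that contains $i$ must then contain $j$, which gives the hypothesis of the lemma.

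**Constructing the inputs:** Let $d=d^*$, and define

$$v_i(w)=\gamma'w_i+\frac1m\Big(N'-\gamma'\sum_jw_j\Big),\qquad 1\le i\le m.$$

These numbers sum to $N'$. They lie in $[a,1-a]$ for some $a>0$ independent of $w$, because $\gamma'd<N'$ and $\gamma'+N'/m<1$.

There are $K=\binom{n-1}{s-1}$ clean ballots. One fake user creates $K'=\binom{n-1}{s-2}\ge n-1$ more. Put $K_1=K+K'$ and $V_i=v_1+\dots+v_i$. For $U$ uniform in $[0,1)$, define

$$z_i=\lfloor K_1V_i+U\rfloor-\lfloor K_1V_{i-1}+U\rfloor.$$

Then $|z_i-K_1v_i|<1$ and $\sum_i z_i=K_1N'$. The distribution of $z$ is continuous in $w$. For large $n$, Lemma 3 applies to $f_i(w)=\Pr(i\in F(z/K_1))$. Fix the resulting $w$.

**Realizing the attack:** Let $c_i=\lfloor KV_i\rfloor-\lfloor KV_{i-1}\rfloor$. Then

$$\mathbb E\,|F(c/K)\cap F(z/K_1)|=\sum_{i\in F(c/K)}f_i(w)\le N^2/d.$$

Fix an outcome $z$ whose overlap is at most $N^2/d$.

The vector $c$ has entries in $[0,K]$ and sum $KN'$. We have $|z_i-c_i-K'v_i|<2$. So, once $K'a\ge2$, the vector $z-c$ has entries in $[0,K']$ and sum $K'N'$.

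Any integer vector with entries in $[0,k]$ and sum $kN'$ is the vote count of $k$ ballots of size $N'$. To see this, list the copies of each item consecutively and deal them cyclically to the $k$ ballots. Hence a lookup table can produce the counts $c$ on the clean submatrices and $z-c$ on those containing the fake user. The clean and poisoned lists are then $F(c/K)$ and $F(z/K_1)$. ∎

## C Proof of Theorem 3

**Part (a):** Order the items within each ballot, and pad it with blanks to length $N'$. Let the successive copies of each ballot cast a single vote for its positions $1,\dots,N',1,\dots$ in turn. Let $g_i$ be the resulting count for item $i$. Recommend the $N$ items with the largest $g_i$, breaking ties by index.

There are at most $(m+1)^{N'}$ distinct ballots, so $|g_i-Tp_i/N'|\le(m+1)^{N'}$. The rule is therefore $\gamma$-accurate when $T\ge2N'(m+1)^{N'}/\gamma$.

Replacing one ballot lowers at most one count and raises at most one count. Suppose two items leave the list, so that two enter. Then some departing item did not lose votes and some entering item did not gain any. Their order cannot have reversed, a contradiction. Hence $e$ replacements remove at most $e$ items.

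**A random profile:** Let $N\le d\le d^*$, $w\in[0,1]^d$, and $S_i=\gamma'(w_1+\dots+w_i)$. For $\xi\in[0,1)$, consider the ballot

$$\{i\le d:\ [S_{i-1},S_i)\text{ contains a point of }\xi+\mathbb Z\}.$$

It has at most $N'$ items, since $S_d\le N'$. Let $\lambda_B(w)$ be the probability that it equals $B$ for uniform $\xi$. These probabilities have three properties:

- Each $\lambda_B$ is continuous in $w$.
- At most $d+1$ of them are nonzero at any $w$, since the ballot changes only at the fractional parts of $S_1,\dots,S_d$.
- $\sum_{B\ni i}\lambda_B(w)=\gamma'w_i$.

For each nonempty $B$, take $\lfloor(T-d-1)\lambda_B(w)+U_B\rfloor$ copies of $B$, where the $U_B$ are independent and uniform in $[0,1)$. Add empty ballots to reach $T$. The distribution of this profile is continuous in $w$, and each share $p_i$ is within $2(d+1)/T$ of $\gamma'w_i$.

For large $T$, Lemma 3 gives a $w$ at which every item $i$ is recommended with probability $f_i\le N/d$. At this $w$, the profile is a function of at most $d+1$ independent bits. Flipping one bit replaces one ballot.

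We use the bounded differences inequality [16]. If $G$ is a function of $k$ independent bits, and each bit changes it by at most $1$, then $\Pr(G\ge\mathbb EG+t)$ and $\Pr(G\le\mathbb EG-t)$ are each at most $\exp(-2t^2/k)$.

**Part (b):** Let $t=\sqrt{2e\ln e}$ and $k=2e-2\lceil t\rceil-1$. If $k<1$, the claimed bound exceeds $N$. So assume $1\le k\le N$.

Build the random profile with $(k,k,2k)$ in place of $(N,N',d)$. Its ballots have at most $k$ items because $\gamma'<1/2$. Add a fixed set $H$ of $N-k$ further items to every ballot. Items of $H$ have share $1$, and for large $T$ all other items have share below $1/2$. Accuracy forces $H$ into the list. Applied to the items outside $H$, Lemma 3 gives a $w$ at which each is recommended with probability at most $1/2$.

Draw two independent profiles at this $w$. Their lists always have at least $N-k$ common items, and they have at most $N-k/2$ in expectation.

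Among the ballots other than $H$, let $X^+$ count those with more copies in the first profile, and $X^-$ those with more in the second. The profiles differ by $\max(X^+,X^-)$ replacements. Each of $X^\pm$ is a sum of at most $2k+1\le4e$ independent indicators of mean at most $1/4$. Its mean is therefore at most $e-t$, and it exceeds $e$ with probability at most $\exp(-2t^2/(4e))=1/e$.

If the rule is $(e,r)$-uniformly robust, then the overlap is at least $r$ when $\max(X^+,X^-)\le e$, and at least $r-k$ otherwise. Taking expectations,

$$r\le N-\frac k2+\frac{2k}{e}\le N-e+t+6.$$

**Part (c):** Use the random profile with the original parameters, so that all $f_i\le N/d$.

*Compressing the lists.* Start with each item in its own bucket. Repeatedly merge two buckets whose total $f$-mass is at most $N/d$. At the end, each bucket has mass at most $N/d$, and any two together have more. So there are fewer than $2d$ buckets.

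The *signature* of a list is the vector that counts its items in each bucket. The number of signatures is at most $\binom{3d}{N}\le(9d/N)^N$. Lists with signatures $\alpha$ and $\alpha'$ have at most $\langle\alpha,\alpha'\rangle$ common items. For two independent profiles,

$$\mathbb E\langle\alpha,\alpha'\rangle=\sum_{\text{buckets }b}f(b)^2\le N^2/d.$$

*Choosing two likely signatures.* Call a signature *likely* if its probability is at least $\beta=(36d/N)^{-N}$. The other signatures have total probability at most $4^{-N}\le1/(4N^2)$. So both signatures are likely with probability greater than $1-1/(2N^2)\ge N^2/(N^2+1)$.

Some likely pair therefore has $d\langle\alpha,\alpha'\rangle<N^2+1$. The left side is an integer, so $\langle\alpha,\alpha'\rangle\le N^2/d$.

*Finding nearby profiles.* Let $A$ and $A'$ be the sets of bit vectors that produce these two signatures. Let $\Delta$ be the Hamming distance between the sets, and let $G$ be the Hamming distance to $A$.

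We have $G=0$ on $A$ and $G\ge\Delta$ on $A'$, and both sets have probability at least $\beta$. By the bounded differences inequality, $\mathbb EG$ and $\Delta-\mathbb EG$ are each at most $\sqrt{(d+1)\ln(1/\beta)/2}$. Hence

$$\Delta\le\sqrt{2(d+1)N\ln(36d/N)}\le e.$$

This gives two profiles within $e$ replacements whose lists have at most $N^2/d$ common items. ∎

## D Proof of Theorem 4

Use the probabilities $\lambda_B(w)$ of Appendix C, a large integer $n$, and a *single* uniform $U\in[0,1)$. Form the matrix that has $u$'s row and, for each $B$, exactly $\lfloor n\lambda_B(w)+U\rfloor$ users who like precisely the items of $B$.

The distribution of this matrix is continuous in $w$, and its shares converge uniformly to $\gamma'w$ as $n\to\infty$. For large $n$, Lemma 3 gives a $w$ at which each item $i$ is recommended with probability $f_i\le N/d$.

For two independent values of $U$, the expected overlap of the lists is $\sum_if_i^2\le N^2/d$. Fix $U_1\le U_2$ whose overlap is at most $N^2/d$. The matrix for $U_2$ contains the matrix for $U_1$. It has at most one additional user for each of the at most $d+1$ ballots with $\lambda_B(w)>0$. Take the first matrix as the clean one and the additional users as the fake users. ∎
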